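# Exact Consistency Conditions for Outlier Robust Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier robust adversarial training (ORAT) sorts the worst-case losses of the training samples and averages those whose relative rank lies in a window $(\mu,\kappa]$. Its existing consistency theorem assumes zero adversarial Bayes risk and concerns a proxy in which the ranking thresholds are held fixed. We remove both restrictions in binary classification. For every continuous non-increasing margin loss, every window and every $r$, we decide whether the ORAT objective is consistent for all distributions with adversarial Bayes risk $r$. Whenever it is, we find the optimal excess risk bound. The known characterization for ordinary adversarial training is the case $(\mu,\kappa)=(0,1)$, and an arbitrarily small amount of trimming changes the answer. For convex losses, consistency holds only at $\mu=r$, and we compute the exact worst-case error near that value. For cross-entropy it is $\mu+r\,h_2(\mu/r)$, where $h_2$ is the binary entropy. Finally, we give generalization bounds that allow unbounded losses and arbitrary outliers.

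## 1 Introduction

A classifier can be harmed during training by corrupted samples, and during prediction by small adversarial perturbations. ORAT (Hu et al., 2023) addresses both problems with one objective. As in adversarial training (AT; Madry et al., 2018), each of the $n$ samples is charged its worst loss over a ball. The losses are then sorted, and only those ranked $m+1$ through $k$ from the top are averaged.

The basic theoretical question is whether minimizing this objective minimizes the adversarial 0/1 risk. The main theorem of Hu et al. (2023, Section 4.1) gives a positive answer with two restrictions. First, some classifier must have zero adversarial error, which excludes random label noise. Second, the ranking is replaced by truncation at two fixed thresholds, although the thresholds of ORAT move with the classifier.

For ordinary AT, the first restriction has been removed. Frank and Niles-Weed (2023) characterized the consistent losses, and Frank (2025) proved a linear excess risk bound for them. These results concern the expectation of a fixed loss, so they do not cover a rank-based objective. As we will show, their criterion is no longer sufficient once the largest losses are trimmed.

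In this work, we analyze the rank-based objective itself. Our contributions are the following.

- We give a necessary and sufficient condition for consistency at each level of the adversarial Bayes risk, together with the optimal excess risk bound (Theorem 1). Whenever $m>0$, the bound also holds for a broad family of restricted hypothesis sets.
- For convex losses, we determine the exact worst-case error when $m/n$ is close to the Bayes risk (Theorem 2).
- We bound the adversarial test error when part of the training set has been replaced by arbitrary outliers (Theorem 3).

## 2 Background

**Adversarial Training.** Let $\mathcal D$ be a Borel distribution on $\mathbb R^d\times\{\pm1\}$. Let $\mathcal B_\epsilon(\mathbf x)$ be the closed ball of radius $\epsilon>0$ in an arbitrary norm. The adversarial margin and the adversarial 0/1 risk of a Borel function $f$ are

$$M_f(\mathbf x,y)=\inf_{\mathbf x'\in\mathcal B_\epsilon(\mathbf x)}yf(\mathbf x'),\qquad R(f)=\mathbb P\big(\exists\,\mathbf x'\in\mathcal B_\epsilon(\mathbf x):yf(\mathbf x')\le0\big).$$

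The sets involved are measurable for the completion of $\mathcal D$, and $R(f)\le\mathbb P(M_f\le0)$.

Throughout, the loss $\ell:\mathbb R\to[0,\infty)$ is continuous and non-increasing, with $\ell(\infty)=0<\ell(0)$. Values at $\pm\infty$ are limits. The normalization $\ell(\infty)=0$ only subtracts a constant, and if $\ell(0)=0$ then $f=0$ minimizes every objective below. The worst loss over the ball is $\ell(M_f)$.

**Consistency of Adversarial Training.** For $a,b\ge0$, put

$$G(a,b)=\inf_{t\ge0}\{a\ell(-t)+b\ell(t)\},\qquad \sigma=G(1,1),\qquad g=2\ell(0)-\sigma\in[0,\ell(0)].$$

The function $G$ is concave, positively homogeneous and non-decreasing in each argument. Frank and Niles-Weed (2023) proved that AT over all Borel functions is consistent for every distribution if and only if $g>0$. Frank (2025) bounded the excess 0/1 risk by $2/g$ times the excess surrogate risk. Convex losses have $g=0$, and their inconsistency was shown by Meunier et al. (2022).

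**Rank-based Robust Learning.** ORAT aggregates losses by the average of ranked range (Hu et al., 2020, 2022), which extends the average top-$k$ loss (Fan et al., 2017). The calibration results in those works involve no perturbations. Appendix A discusses further related work.

## 3 Method

Fix $0\le\mu<\kappa\le1$ and put $\nu=\kappa-\mu$. Let $q_f(u)=\inf\{t:\mathbb P(M_f\le t)\ge u\}$ be the quantile function of the margin. We study

$$L(f)=\int_\mu^\kappa\ell(q_f(u))\,du. \tag{1}$$

For an empirical distribution with $\mu=m/n$ and $\kappa=k/n$, the quantity $L(f)/\nu$ is exactly the ORAT objective. Ordinary AT is the case $(\mu,\kappa)=(0,1)$.

We also use a form of (1) without quantiles. To split atoms, we enlarge the probability space by an independent uniform variable. Every event then has sub-events of every smaller probability, and $M_f=q_f(Z)$ almost surely for some uniform variable $Z$ on $(0,1)$. The next statement is the population version of a known reformulation (Rockafellar and Uryasev, 2002; Hu et al., 2022).

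**Proposition 1.** *For every $\lambda\ge0$ and every event $T$ of probability $\mu$,*

$$L(f)\le\nu\lambda+\mathbb E\big[[\ell(M_f)-\lambda]_+;\,T^c\big].$$

*If $L(f)<\infty$, equality holds for $T=\{Z\le\mu\}$ and $\lambda=\ell(q_f(\kappa))$, where we take $\lambda=0$ if $\kappa=1$.*

The proof is in Appendix B.1. Both the trimmed event and the threshold depend on $f$, and our analysis retains this dependence.

## 4 Analysis

Let $\mathcal H_{all}$ be the set of all real-valued Borel functions. We call a hypothesis set $\mathcal H$ *adjustable* if it is $\mathcal H_{all}$, or a nonempty set of continuous functions closed under

$$f\mapsto af+b\quad(a>0,\ b\in\mathbb R),\qquad f\mapsto\mathrm{clip}_t(f)=\max\{-t,\min\{f,t\}\}\quad(t\ge0).$$

Linear models and networks of a fixed architecture are adjustable once their output has a free scale, bias and clipping interval. Write

$$r=\inf_{f\in\mathcal H}R(f),\qquad L^*=\inf_{f\in\mathcal H}L(f),\qquad\alpha=r-\mu,\qquad\beta=\kappa-r.$$

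Adjustable sets contain the constants, so $r\le1/2$.

### 4.1 Consistency and Excess Risk Bounds

**Definition 1 ($\mathcal H$-consistency at level $r$).** ORAT is *$\mathcal H$-consistent at level $r$* if, for every $\mathcal D$ with $\inf_{\mathcal H}R=r$ and every sequence $(f_j)\subset\mathcal H$, the convergence $L(f_j)\to L^*$ implies $R(f_j)\to r$.

The $\mathcal H$-consistency of Awasthi et al. (2021) asks for this at all levels. Realizability is the level $r=0$.

**Definition 2 (Decisive loss).** The loss $\ell$ is *decisive* if $G(1,2)=G(1,1)$.

By concavity and monotonicity, a decisive loss has $G(a,b)=a\sigma$ for all $b\ge a$. In other words, adding mass to the majority label at a point does not increase the optimal loss there.

**Theorem 1.** *Let $0\le\mu<\kappa\le1$ and $r\in[0,1/2]$.*

*(i) ORAT is $\mathcal H_{all}$-consistent at level $r$ if and only if one of the following holds:*

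- *(a) $r=\mu$;*
- *(b) $\mu<r<(\mu+\kappa)/2$, $g>0$, and either $\mu=0$ or $\ell$ is decisive;*
- *(c) $(\mu+\kappa)/2\le r<\kappa$ and $G(\alpha,\beta)<\nu\ell(0)$.*

*(ii) In these cases, every $f\in\mathcal H_{all}$ satisfies*

$$L(f)-L^*\ge\Psi(\theta)\ge c\,\theta,\qquad\theta=\min\{R(f),\kappa\}-r. \tag{2}$$

*Here $c=\ell(0)$ in (a), $c=g$ in (b), $c=(\nu\ell(0)-G(\alpha,\beta))/\beta$ in (c), and*

$$\Psi(\theta)=\begin{cases}g\theta&\text{in (a), (b) with }\theta\le\alpha,\\(\alpha+\theta)\ell(0)-G(\alpha,\theta)&\text{in (a), (b) with }\theta\ge\alpha,\\2\theta\ell(0)+G(\alpha-\theta,\beta-\theta)-G(\alpha,\beta)&\text{in (c).}\end{cases}$$

*(iii) The function $\Psi$ is optimal. For each $\theta\in[0,\beta]$, it is the infimum of $L(f)-L^*$ over all distributions of level $r$ and all $f\in\mathcal H_{all}$ with $R(f)=r+\theta$.*

*(iv) If $\mu>0$ or $\ell$ is decisive, then (ii) holds for every adjustable $\mathcal H$.*

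The proof is in Appendix B.2. Its starting point is that the margin quantiles at ranks $r-u$ and $r+u$ have a non-positive sum. Decisiveness is needed in (b) because ORAT may prefer to trim points that every optimal classifier gets right. For each non-decisive loss, we construct a distribution on at most seven points for which *every* minimizing sequence fails.

**Remark 1.** For $(\mu,\kappa)=(0,1)$ and $r>0$, conditions (b) and (c) reduce to $g>0$, and $c=g$. This recovers the theorem of Frank and Niles-Weed (2023) and the distribution-free bound of Frank (2025), with $1/g$ in place of $2/g$.

**Remark 2.** Hu et al. (2023) study the expectation of $\phi(M_f)$, where $\phi=\min\{\hat\lambda^*,[\ell-\lambda^*]_+\}$ has fixed thresholds $0\le\lambda^*<\ell(0)$ and $\hat\lambda^*>0$. Applying case (a) to the loss $\phi$ and the window $(0,1]$ gives their consistency statement, now with a linear rate.

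Their calibration statement needs an additional hypothesis. Take the hinge loss, $\mu=0.05$, $\kappa=0.9$, and a single input with $\mathbb P(y=1)=0.9$. Then $f=1$, $\lambda^*=0$ and $\hat\lambda^*=2$ are optimal, and their assumptions hold. However, $\phi(t)+\phi(-t)=2$ for all $t$. When the labels are equally likely, $f=0$ therefore minimizes the conditional surrogate risk while having adversarial error $1$.

### 4.2 Convex Losses

A convex loss has $g=0$, and $G(\alpha,\beta)=\nu\ell(0)$ whenever $\alpha\ge\beta$. By Theorem 1, it is consistent only at $r=\mu$. To measure the cost of other choices of $\mu$, take $\mathcal H=\mathcal H_{all}$ and define

$$\overline R=\sup\Big\{\limsup_jR(f_j):\ \mathcal D\text{ has level }r,\ L(f_j)\to L^*\Big\}.$$

The proof of Theorem 1 shows that $\overline R=\mu$ for $r\le\mu$, and that $\overline R=1$ for $r\ge(\mu+\kappa)/2$. The next theorem treats the remaining range.

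**Theorem 2.** *Let $\ell$ be convex and differentiable at $0$, and let $\mu<r<(\mu+\kappa)/2$.*

*(i) For every $f$, with $w=\min\{R(f),\kappa\}-\mu$,*

$$L(f)-L^*\ge w\ell(0)-G\big(\alpha,\min\{\beta,\max\{\mu,w\}\}\big). \tag{3}$$

*(ii) $2r-\mu\le\overline R\le2r+\mu$.*

*(iii) Let $r\le2/5$ and $w^*=G(\alpha,\min\{\mu,\beta\})/\ell(0)$. If $w^*\le\mu$, then*

$$\overline R=\mu+w^*,$$

*and (3) is optimal for every $w\in[w^*,\min\{\mu,\nu\}]$. If $w^*>\mu$, then $\overline R\ge2\mu$.*

The proof is in Appendix B.3. Since $w^*\to0$ as $\mu\uparrow r$, the exact formula applies whenever $\mu$ is close enough to $r$. When $w^*>\mu$, parts (ii) and (iii) determine $\overline R-\mu$ within a factor of three.

### 4.3 Generalization Error

Let $\mathcal S$ be obtained from $n$ independent draws from $\mathcal D$ by replacing at most $\gamma n$ of them arbitrarily. Hu et al. (2023) leave samples with outliers as an open case in their generalization analysis. Let $L_{\mathcal S}$ be (1) for the empirical distribution of $\mathcal S$. Let $\mathfrak R_n$ be the expected Rademacher complexity, under $\mathcal D$, of the adversarial 0/1 losses of $\mathcal H$, with the usual measurability assumptions. Put

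$$\zeta=\gamma+2\mathfrak R_n+\sqrt{\log(2/\delta)/(2n)}.$$

**Theorem 3.** *Let $\mathcal H$ be adjustable. With probability at least $1-\delta$, every $f\in\mathcal H$ with $L_{\mathcal S}(f)\le\inf_{\mathcal H}L_{\mathcal S}+\Delta$ satisfies the following.*

*(i) If $A:=G([r+\zeta-\mu]_+,\nu)+\Delta<\nu\ell(0)$, then $R(f)\le\mu+\zeta+A/\ell(0)$.*

*(ii) If $\ell$ is decisive, $\mu+\zeta\le r\le(\mu+\kappa)/2-\zeta$ and $0\le\Delta<g\nu/2$, then $R(f)\le r+2\zeta+\Delta/g$.*

The proof, in Appendix B.4, applies our distribution-free inequalities to the corrupted sample. This is why $\ell$ need not be bounded.

## 5 Examples

**Cross-entropy and Hinge Losses.** For $\ell(t)=\log_2(1+e^{-t})$ and $a\le b$, we have $G(a,b)=(a+b)h_2(a/(a+b))$, with $h_2$ the binary entropy in bits. If $r\le2/5$, $\kappa\ge2r$ and $0.78r\le\mu<r$, Theorem 2 gives

$$\overline R=\mu+r\,h_2(\mu/r).$$

For the hinge loss, it gives $\overline R=2r-\mu$. With $r=10\%$ and $\mu=9\%$, the worst-case errors are about $13.7\%$ and exactly $11\%$, respectively.

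**Capped Convex Losses.** Let $\ell=\min\{C,\ell_0\}$, where $\ell_0$ is a convex loss with $\ell_0(0)=1$ and $1\le C<2$. Then $\sigma=G(1,2)=C$, so $\ell$ is decisive and $g=2-C$. Moreover, $G(\alpha,\beta)=\min\{C\alpha,\nu\}$ for $\alpha\ge\beta$. Hence ORAT is consistent exactly at the levels

$$\mu\le r<\mu+\nu/C.$$

Capping the cross-entropy thus widens the set of consistent levels from a point to an interval, and the guarantee holds for every adjustable $\mathcal H$.

**A Loss That Trimming Makes Inconsistent.** Let $\ell(t)=\min\{1,[1-t]_+\}+\log_2(1+e^{-t})$. Since $\ell(1)+\ell(-1)<4=2\ell(0)$, ordinary AT is consistent for all distributions. The infimum defining $G(1,2)$ is attained at a finite point, where $\ell>0$, so $\ell$ is not decisive. For $\kappa=1$ and any $r\in(0,1/2]$, ORAT is therefore inconsistent for every $\mu\in(0,r)$.

## 6 Conclusion

We have characterized the consistency of the ORAT objective without realizability or fixed thresholds, and found the optimal excess risk bound in every consistent case. The results concern binary classification and measure suboptimality against the global infimum. The multiclass problem, the convergence of gradient methods, and the exact value of $\overline R$ for all convex losses outside the range of Theorem 2(iii) remain open.

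## Appendix A. Related Works

**Trimmed and Truncated Losses.** Capping a convex loss is a classical way to limit the effect of outliers (Wu and Liu, 2007). Kanamori et al. (2014) study the breakdown point of a trimmed support vector machine. Antolín et al. (2017) show that the optimal trimmed 0/1 error first vanishes when the trimming level reaches the Bayes error, which anticipates the role of $\mu=r$ here. None of these works considers perturbed inputs.

**Adversarial Surrogate Losses.** Optimal excess risk transforms go back to Bartlett et al. (2006). Awasthi et al. (2022) give adversarial bounds for restricted hypothesis sets, and Frank (2024) relates consistency to uniqueness of the adversarial Bayes classifier. All of these treat expected losses.

Our proofs borrow three ideas. Comparing a score with its level sets appears in Meunier et al. (2022) and Bungert et al. (2023). Counterexamples with tied labels come from Meunier et al. (2022) and Frank and Niles-Weed (2023). The view of adversarial risk as a matching problem is due to Bhagoji et al. (2019) and Pydi and Jog (2021).

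## Appendix B. Proofs

We write $\sigma_t=\ell(t)+\ell(-t)$. When bounding $L(f)$ from below, we may assume that it is finite.

### B.1 Proof of Proposition 1

Let $\varphi=[\ell-\lambda]_+$. Since $\ell\le\lambda+\varphi$, we have $L(f)\le\nu\lambda+\int_\mu^1\varphi(q_f(u))\,du$. The integrand is non-increasing, so the integral is the minimum of $\mathbb E[\varphi(M_f);T^c]$ over events $T$ of probability $\mu$. The minimum is attained at $T=\{Z\le\mu\}$. For the stated $\lambda$, the integrand equals $\ell(q_f(u))-\lambda$ for $u<\kappa$ and vanishes for $u>\kappa$. This gives equality. ∎

Consequently, let $\mathcal H=\mathcal H_{all}$ and let $\lambda,T$ be the optimal choices for $f$. For every $f'$ and every event $T'$ of probability $\mu$,

$$L(f)-L^*\ge\mathbb E[\varphi(M_f);T^c]-\mathbb E[\varphi(M_{f'});T'^c]. \tag{4}$$

### B.2 Proof of Theorem 1

We begin with six lemmas. The first three hold for every adjustable $\mathcal H$ and every $f\in\mathcal H$.

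**Lemma B.1.** *For $0<u<r$, let $t(u)=\max\{q_f(r+u),0\}$. Then $q_f(r-u)\le-t(u)$. In particular,*

$$\ell(q_f(r-u))+\ell(q_f(r+u))\ge\sigma_{t(u)}\ge\sigma.$$

*Proof.* Let $F(t)=\mathbb P(M_f\le t)$. An error of $f-t$ implies $M_f\le yt$, and an error of $f+t$ implies $M_f\le-yt$. Adding the two probabilities gives

$$F(t)+F(-t)\ge R(f-t)+R(f+t)\ge2r.$$

If $t<q_f(r+u)$, then $F(t)<r+u$. Hence $F(-t)>r-u$, and $q_f(r-u)\le-t$. Letting $t\uparrow q_f(r+u)$ proves the claim when $q_f(r+u)>0$. Otherwise it follows from monotonicity of $q_f$. ∎

**Lemma B.2.** *If $\mu\le r<\kappa$, then $L^*\le G(\alpha,\beta)$. If $r\le\mu$, then $L^*=0$.*

*Proof.* For $\xi>0$, there is $h\in\mathcal H$ with $\mathbb P(M_h\le0)\le r+\xi$. Indeed, $\mathbb P(M_h\le0)=R(h)$ for continuous $h$. In $\mathcal H_{all}$, the same equality holds after replacing $h$ by its $\pm1$-valued sign, which does not increase $R$.

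The margin quantiles of $\mathrm{clip}_t(ah)$ are $\mathrm{clip}_t(aq_h(u))$. They are at least $-t$, and for $u>r+\xi$ they tend to $t$ as $a\to\infty$. By bounded convergence, followed by $\xi\to0$,

$$L^*\le[\alpha]_+\ell(-t)+(\nu-[\alpha]_+)\ell(t).$$

Take the infimum over $t\ge0$. ∎

**Lemma B.3.** *Let $\mu\le r<\kappa$ and $0\le\theta\le\min\{R(f),\kappa\}-r$. Then*

$$L(f)\ge\alpha\sigma+g\min\{\theta,\alpha\}+\ell(0)[\theta-\alpha]_+\qquad\text{if }\alpha\le\beta, \tag{5}$$

$$L(f)\ge2\theta\ell(0)+G(\alpha-\theta,\beta-\theta)\qquad\text{if }\alpha\ge\beta. \tag{6}$$

*Proof.* We have $q_f\le0$ on $(0,r+\theta)$.

Suppose $\alpha\le\beta$, and pair the ranks $r-u$ and $r+u$ for $0<u<\alpha$. Each pair costs at least $\sigma$, and at least $2\ell(0)=\sigma+g$ when $u<\theta$. The ranks in $(r+\alpha,r+\theta)$ each cost at least $\ell(0)$. This proves (5).

Suppose $\alpha\ge\beta$. If $\theta=\beta$, then (6) is the immediate bound $L(f)\ge\nu\ell(0)$. Otherwise, let $I=\int_\mu^{r-\beta}\ell(q_f(v))\,dv$. Lemma B.1 gives $I\ge(\alpha-\beta)\ell(-t(u))$ for every $u\in(\theta,\beta)$. Therefore

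$$L(f)\ge2\theta\ell(0)+\frac1{\beta-\theta}\int_\theta^\beta\big[I+(\beta-\theta)\sigma_{t(u)}\big]\,du.$$

The integrand is at least $(\alpha-\theta)\ell(-t(u))+(\beta-\theta)\ell(t(u))\ge G(\alpha-\theta,\beta-\theta)$. ∎

In the remaining lemmas, $\mathcal H=\mathcal H_{all}$. We use one published fact: the infimum of the adversarial 0/1 risk over Borel classifiers is attained (Frank and Niles-Weed, 2023, Theorem 1). Fix a Borel $h:\mathbb R^d\to\{\pm1\}$ with $R(h)=r$. Let $V$ be its adversarial error event and let $U=V^c$.

**Lemma B.4.** *(i) Let $\psi$ be continuous and non-decreasing with $\psi(z)\ge z$, and let $f'=h\,\psi(hf)$. Then $M_{f'}=\psi(M_f)$ on $U$, and $M_{f'}\ge-\psi(-M_f)$ on $V$.*

*(ii) For every real $t$, $\mathbb P(V,\,M_f>t)\le\mathbb P(U,\,M_f<-t)$.*

*Proof.* (i) Where $h=y$, we have $yf'=\psi(yf)$. Where $h=-y$, we have $yf'=-\psi(-yf)$. On $U$, only the first case occurs in the ball. On $V$, use $\psi(z)\ge z\ge-\psi(-z)$.

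(ii) Change $h$ to $+1$ on $\{f>t\}$. This corrects every positive sample in $V$ with $M_f>t$. New errors occur only at negative samples in $U$ with $M_f<-t$. By optimality of $h$,

$$\mathbb P(V,\,y=1,\,M_f>t)\le\mathbb P(U,\,y=-1,\,M_f<-t).$$

Changing $h$ to $-1$ on $\{f<-t\}$ gives the same inequality with the labels exchanged. Add the two. ∎

**Lemma B.5.** *Suppose $\mu=0$, $0<r<\kappa/2$, and $\ell$ is not decisive. Then $L(f)-L^*\ge\Psi(\theta)\ge g\theta$, with $\theta$ and $\Psi$ as in case (b).*

*Proof.* If $\sigma_t\to\sigma$ as $t\to\infty$, then $G(1,2)=\sigma$, which is excluded. Hence $\sigma=\sigma_{t^*}$ for some finite $t^*\ge0$. Fix $s\ge t^*$ and put $e_s=\ell(0)-\ell(s)$. Since $\ell(-t^*)\ge\ell(0)$, we have $e_s\ge g$. We claim that

$$L(f)-L^*\ge r(\sigma-\sigma_s)+g\min\{\theta,r\}+e_s[\theta-r]_+. \tag{7}$$

Let $\lambda$ and $\varphi$ be as in (4).

*Case $\lambda>\ell(s)$.* Every loss in the window is at least $\ell(s)$. The pairing used for (5) gives

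$$L(f)\ge r\sigma+g\min\{\theta,r\}+e_s[\theta-r]_++(\kappa-2r)\ell(s).$$

Lemma B.2 gives $L^*\le r\sigma_s+(\kappa-2r)\ell(s)$, and (7) follows.

*Case $\lambda\le\ell(s)$.* Let $a(u)$, $0<u<r$, be the decreasing rearrangement of $M_f$ on $V$. Let $b(u)$, $0<u<1-r$, be its increasing rearrangement on $U$. Lemma B.4(ii) gives $a(u)+b(u)\le0$ for almost every $u<r$. Apply (4) and Lemma B.4(i) with $\psi(z)=\max\{z,s\}$:

$$L(f)-L^*\ge\int_0^r\Gamma\,du+\int_r^{1-r}\big[\varphi(b)-\varphi(\max\{b,s\})\big]\,du,$$

where $\Gamma=\varphi(a)+\varphi(b)-\varphi(\min\{a,-s\})-\varphi(\max\{b,s\})$.

The second integrand is at least $e_s\mathbf 1_{b\le0}$, and the same is true of $\Gamma$ when $a\le-s$. When $a>-s$, we have $b<s$, so $\Gamma\ge\ell(a)+\ell(b)-\sigma_s$. In either case,

$$\Gamma\ge\sigma-\sigma_s+g\mathbf 1_{a\le0,\,b\le0}.$$

Let $\theta_1\le r$ be the measure of $\{u<r:a\le0,\ b\le0\}$, and let $\theta_2$ be that of $\{u>r:b\le0\}$. Then $r+\theta\le\mathbb P(M_f\le0)\le r+\theta_1+\theta_2$. Since $e_s\ge g$, we get $g\theta_1+e_s\theta_2\ge g\min\{\theta,r\}+e_s[\theta-r]_+$. This proves (7).

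At $s=t^*$, the right side of (7) is at least $g\theta$, which settles $\theta\le r$. For $\theta\ge r$, the right side equals

$$(r+\theta)\ell(0)-\big[r\sigma_s+(\theta-r)\ell(s)\big].$$

The bracket is no smaller for $s<t^*$ than at $t^*$, so its infimum over $s\ge t^*$ is $G(r,\theta)$. The supremum of the right side is therefore $\Psi(\theta)$. ∎

A *path* is a sequence of collinear points $z_1,z_2,\dots$ spaced $3\epsilon/2$ apart, with label $-1$ at odd indices and $+1$ at even indices. Only consecutive balls intersect. For any $f$, the margins of two consecutive points have a non-positive sum, and at least one of the two points is an error. In all constructions below, unassigned mass is placed at one distant point with label $+1$.

**Lemma B.6.** *Suppose $\mu>0$, $0<\alpha<\beta$, $r\le1/2$, and $\ell$ is not decisive. There are a distribution of level $r$ and a number $\theta>0$ such that every minimizing sequence of $L$ eventually has $R(f_j)\ge r+\theta$.*

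*Proof.* Write $\mu=\mu_1+\mu_2$ with $\mu_1,\mu_2>0$, both different from $\alpha$. Put

$$\xi=\tfrac13\min\{\mu_1,\ \mu_2,\ \alpha,\ |\alpha-\mu_1|,\ |\alpha-\mu_2|,\ \beta-\alpha\}.$$

Choose $0<\theta\le\xi$ with $\theta\sigma<\xi(G(1,2)-\sigma)$. Consider a path with the following masses.

| $z_1$ | $z_2$ | $z_3$ | $z_4$ | $z_5$ | $z_6$ |
|---|---|---|---|---|---|
| $\mu_1-\theta$ | $\mu_1$ | $\alpha+\theta$ | $\alpha+\theta$ | $\mu_2$ | $\mu_2-\theta$ |

Each label has mass $r$ on the path, and the distant point has mass $1-2r$.

*Step 1: the optimal classifiers.* Give the five edges the weights $\mu_1-\theta,\ \theta,\ \alpha,\ \theta,\ \mu_2-\theta$. These sum to $r$, each is at least $\theta$, and the mass of a vertex is the sum of its edge weights. The errors of any $f$ cover all edges. Their mass on the path is thus $r$ plus the weight of the edges covered twice.

The function $f=1$ has risk $r$, so the level is $r$. If $R(f)<r+\theta$, the errors on the path are exactly the odd points or exactly the even points.

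*Step 2: an upper bound on $L^*$.* For $0\le t\le N$, let $f=-N$ on the ball of $z_1$. Let $f=N$ on the balls of $z_6$ and of the distant point, and let $f=t$ elsewhere. The margins along the path are $N,-N,-t,t,-N,N$. The points $z_2,z_5$ have total mass $\mu$ and are trimmed. Letting $N\to\infty$ and optimizing $t$ gives $L^*\le(\alpha+\theta)\sigma$.

*Step 3: optimal classifiers have larger loss.* Let $R(f)<r+\theta$. Reversing the path exchanges the parities and exchanges $\mu_1$ with $\mu_2$. It therefore suffices to treat the case in which the odd points are the errors. Put $\tau=\max\{q_f(r+\alpha+\xi),0\}$. We claim that

$$q_f(\mu+\xi)\le-\tau. \tag{8}$$

This is clear if $\tau=0$. Otherwise $\mathbb P(M_f\ge\tau)\ge1-r-\alpha-\xi$. The set $S$ of path points with margin at least $\tau$ then has mass at least $\mu-\xi$ and consists of even points. It cannot be empty, $\{z_2\}$ or $\{z_6\}$. Two cases remain.

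- If $S$ contains $z_2$ and another point, its neighbors are all the odd points. Their mass is $r\ge\mu+\xi$.
- Otherwise $z_4\in S\subset\{z_4,z_6\}$. Then $\alpha+\mu_2\ge\mu-\xi$, so $\alpha-\mu_1\ge-\xi$. By the choice of $\xi$, this forces $\alpha-\mu_1\ge3\xi$. The neighbors $z_3,z_5$ have mass $\alpha+\theta+\mu_2\ge\mu+\xi$.

Neighbors of $S$ have margin at most $-\tau$, which proves (8).

Use (8) on $(\mu,\mu+\xi)$ and Lemma B.1 on $(\mu+\xi,r+\alpha-\xi)$. On $(r+\alpha-\xi,r+\alpha+\xi)$, use $q_f\le\tau$. This gives

$$L(f)\ge\xi\ell(-\tau)+(\alpha-\xi)\sigma+2\xi\ell(\tau)\ge\alpha\sigma+\xi(G(1,2)-\sigma).$$

The right side does not depend on $f$ and is strictly larger than $(\alpha+\theta)\sigma\ge L^*$. ∎

**Proof of Theorem 1.**

*Parts (ii) and (iv), and sufficiency in (i).* In case (a), and in case (b) with a decisive loss, Lemma B.2 and (5) give $L^*=\alpha\sigma$. Also $G(\alpha,\theta)=\alpha\sigma$ for $\theta\ge\alpha$. Hence (5) is the first inequality of (2), and the second follows from $g\le\ell(0)$. The rest of case (b) is Lemma B.5, which is the only step of this argument that requires $\mathcal H_{all}$.

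In case (c), Lemma B.2 and (6) with $\theta=0$ give $L^*=G(\alpha,\beta)$. Thus (6) is the first inequality of (2). Here $\Psi$ is concave with $\Psi(0)=0$ and $\Psi(\beta)=c\beta$, so $\Psi(\theta)\ge c\theta$. In all three cases $c>0$ and $r<\kappa$, so (2) implies consistency.

*Part (iii).* A *site* $(a,b;t)$ is a point carrying mass $a$ with label $+1$ and mass $b$ with label $-1$, on whose ball we set $f=t$. Sites are more than $2\epsilon$ apart, so the level is the sum of their minority masses. We set $f=N$ on the ball of the distant point, take $0<t\le N$, and let $N\to\infty$. Each of the following constructions has total assigned mass at most $1$, level $r$, and $R(f)=r+\theta$.

| | Range | Sites | Limit of $L(f)$ |
|---|---|---|---|
| I | $\theta\le\alpha\le\beta$ | $(\mu,\mu;N)$, $(\alpha-\theta,\alpha-\theta;t)$, $(\theta,\theta;0)$ | $(\alpha-\theta)\sigma_t+2\theta\ell(0)$ |
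| II | $[\alpha]_+\le\theta\le\beta$, $\alpha+\theta\ge0$ | $([r-\theta]_+,[r-\theta]_+;N)$, $(\theta,\min\{r,\theta\};0)$ | $(\alpha+\theta)\ell(0)$ |
| III | $\theta\le\beta\le\alpha$ | $(r-\theta,r-\theta;t)$, $(\theta,\theta;0)$ | $(\alpha-\theta)\ell(-t)+(\beta-\theta)\ell(t)+2\theta\ell(0)$ |

In I, we have $L^*\ge\alpha\sigma$ by (5). In III, we have $L^*=G(\alpha,\beta)$.

In II, under (a) or (b), we have $L^*\ge G(\alpha,\theta)$. This follows from (5) if $\alpha=0$ or $\ell$ is decisive. Otherwise $\mu=0$ and $\theta\ge r$. The second site then has mass $r+\theta\le\kappa$, so the objective is at least its total loss, which is at least $G(r,\theta)$.

Optimizing $t$ shows that the infimum in (iii) is at most $\Psi(\theta)$. Part (ii) gives equality.

*Necessity in (i).* If none of (a), (b), (c) holds, then one of the following does.

1. $r<\mu$. Construction II with $\theta=\mu-r$ has $L(f)\to0$ and $R(f)=\mu$.
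2. $0<\alpha<\beta$ and $g=0$. Construction I with $\theta=\alpha$ has $L(f)\to\alpha\sigma\le L^*$ and $R(f)=r+\alpha$.
3. $0<\alpha<\beta$, $\mu>0$, and $\ell$ is not decisive. Lemma B.6 applies.
4. $\alpha\ge\beta>0$ and $G(\alpha,\beta)=\nu\ell(0)$. By (6), $f=0$ is a minimizer, and $R(0)=1$.
5. $r\ge\kappa$. Every $f$ has $q_f\le0$ on $(0,\kappa)$, so $f=0$ is again a minimizer.

Consistency fails in each case. ∎

### B.3 Proof of Theorem 2

**Lemma B.7.** *Under the assumptions of Theorem 2, every $f$ and $s\ge0$ satisfy*

$$L(f)-L^*\ge w\ell(0)-\alpha\ell(-s)-\max\{\mu,w\}\ell(s), \tag{9}$$

$$L(f)-L^*\ge w\ell(0)-r\ell(-s)-(w-r)\ell(s). \tag{10}$$

*Proof.* Write $M=M_f$ and $E=\{M\le0\}$. Both right sides are non-decreasing in $w$, so we may replace $w$ by $\min\{\mathbb P(E),\kappa\}-\mu$. Let $\lambda,\varphi,T$ be as in (4).

If $\mathbb P(E)\ge\kappa$ or $\lambda\ge\ell(s)$, then $L(f)\ge w\ell(0)+(\nu-w)\ell(s)$. Lemma B.2 gives

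$$L(f)-L^*\ge w\ell(0)-\alpha\ell(-s)-(w-\alpha)\ell(s),$$

which implies both claims.

Now assume $\mathbb P(E)<\kappa$ and $\lambda<\ell(s)$. Then $T\subset E$, and $W=E\setminus T$ has probability $w$. The function $\varphi$ is convex and equals $\ell-\lambda$ on $(-\infty,s]$. Put $v=\max\{\mu,w\}$. Since $\alpha+v\ge w$, inequality (9) will follow from

$$L(f)-L^*\ge w\varphi(0)-\alpha\varphi(-s)-v\varphi(s). \tag{11}$$

Let $a=\mathbb P(V\setminus E)$, so that $\mathbb P(U\cap E)=w+a-\alpha$.

*Case $a\le\alpha$.* Take $f'=h\max\{hf,s\}$, and choose $T'$ of probability $\mu$ with $V\cap T\subset T'\subset V$. We claim that

$$\varphi(M)\mathbf 1_{T^c}-\varphi(M_{f'})\mathbf 1_{T'^c}\ge\varphi(0)\mathbf 1_W-\varphi(-s)\mathbf 1_{V\setminus T'}-\varphi(s)\mathbf 1_{U\cap E}.$$

On $T'$ this is immediate. On $V\setminus T'\subset T^c$, Lemma B.4(i) bounds the left side below by $\min\{\varphi(M),\varphi(-s)\}-\varphi(-s)$. On $U\cap E$ we have $M_{f'}=s$, and on $U\setminus E$ we have $M_{f'}\ge M$. This proves the claim. Since $\mathbb P(V\setminus T')=\alpha$ and $\mathbb P(U\cap E)\le w$, inequality (4) gives (11).

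*Case $a>\alpha$.* Choose $K\subset V\setminus E$ of probability $\alpha$ and $\tau>0$ such that $M\ge\tau$ on $K$ and $M\le\tau$ on $V\setminus(E\cup K)$. Put

$$p=\mathbb P(W,\,M\le-\tau),\qquad\rho=\min\{p,a-\alpha\}.$$

By convexity, $\varphi(\tau)+\varphi(-\tau)\ge2\varphi(0)$. Hence

$$\mathbb E[\varphi(M);T^c]\ge w\varphi(0)+p\big(\varphi(-\tau)-\varphi(0)\big)+(a-\alpha)\varphi(\tau)\ge(w+\rho)\varphi(0).$$

For $N\ge s$, let $f'=sh$ on $\{hf\le-\tau\}$ and $f'=Nh$ elsewhere. Take $T'=V\setminus K$, which has probability $\mu$.

For a sample in $K$, every point of its ball with $h\ne y$ has $hf\le-\tau$. Thus $M_{f'}\ge-s$ on $K$. On $U$ we have $M_{f'}\ge s$, and $M_{f'}=N$ whenever $M>-\tau$. Moreover,

$$\mathbb P(U,\,M\le-\tau)\le\min\{\mu+p,\ w+a-\alpha\}\le v+\rho.$$

Therefore

$$\mathbb E[\varphi(M_{f'});T'^c]\le\alpha\varphi(-s)+(v+\rho)\varphi(s)+\varphi(N).$$

Insert both estimates in (4), let $N\to\infty$, and use $\varphi(0)\ge\varphi(s)$. This gives (11).

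*Proof of (10).* Use Lemma B.4(i) with $\psi(z)=z+s$ for $z\le0$ and $\psi(z)=\max\{z,s\}$ for $z\ge0$. Take $T'=T$.

On $U$ the margin does not decrease. On $U\cap W$ it increases by $s$, so by convexity $\varphi$ drops by at least $\varphi(0)-\varphi(s)$. This event has probability at least $w-r$.

On $V$, the new margin is at least $M-s$ if $M\ge0$, and at least $\min\{M,-s\}$ otherwise. In both cases $\varphi$ rises by at most $\varphi(-s)-\varphi(0)$. By (4),

$$L(f)-L^*\ge(w-r)\big(\ell(0)-\ell(s)\big)-r\big(\ell(-s)-\ell(0)\big),$$

which is (10). ∎

**Lemma B.8.** *Under the assumptions of Theorem 2, let $r\le2/5$ and $2\alpha\le w\le\min\{\mu,\nu\}$. There are a distribution of level $r$ and functions $f_N$ with*

$$R(f_N)=\mu+w,\qquad L(f_N)\to w\ell(0),\qquad L^*\ge\min\{w,w^*\}\ell(0).$$

*Proof.* Put $b=w/2$, and give a path $z_1,\dots,z_4$ the masses $r-b,\ \mu,\ b,\ b$. Their sum is at most $5r/2\le1$, and $b\le r-b\le\mu$. The edges $z_1z_2$ and $z_3z_4$ force an error mass of at least $r$, which $f=1$ attains.

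Let $f_N=-N$ on the ball of $z_1$, $f_N=N$ on the distant ball, and $f_N=0$ elsewhere. The margins along the path are $N,-N,0,0$. This gives the first two claims.

Now let $f$ be arbitrary, with margins $M_1,\dots,M_4$. If $M_2\ge0$, then $M_1,M_3\le-M_2$, and

$$L(f)\ge\alpha\ell(-M_2)+\min\{\mu,\beta\}\ell(M_2)\ge w^*\ell(0).$$

If $M_2<0$, put $\tau=\min\{-M_2,\max\{M_3,M_4,0\}\}$. The point $z_2$ and one of $z_3,z_4$ have margin at most $-\tau$, and their mass is $\mu+b$. A further mass of at least $b$ has margin at most $\tau$: it lies at $z_1$ if $\tau=-M_2$, and at the other of $z_3,z_4$ otherwise. Hence $L(f)\ge b\sigma_\tau\ge w\ell(0)$. ∎

**Proof of Theorem 2.**

*Part (i).* Optimize (9) over $s$. Combine the result with $L(f)\ge w\ell(0)$ and $L^*\le G(\alpha,\beta)$.

*Part (ii).* Convexity and $\ell(0)>\ell(\infty)$ give $\ell'(0)<0$. Hence $G(a,b)<(a+b)\ell(0)$ whenever $a<b$.

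Let $w$ be a limit point of $\min\{R(f_j),\kappa\}-\mu$ along a minimizing sequence. Then $w\ell(0)\le G(\alpha,\beta)<\nu\ell(0)$, so the corresponding risks converge to $\mu+w$. Passing to the limit in (10) gives $w\ell(0)\le G(r,w-r)$ when $w\ge r$. This rules out $w>2r$, so $\overline R\le2r+\mu$. Construction I with $\theta=\alpha$ gives $\overline R\ge2r-\mu$.

*Part (iii).* Suppose $w^*\le\mu$, and let $w$ be a limit point as above. Passing to the limit in (9), and using $w\ell(0)\le G(\alpha,\beta)$, gives

$$w\ell(0)\le G\big(\alpha,\min\{\beta,\max\{\mu,w\}\}\big).$$

The function $G$ is strictly increasing in its first argument. If $w>\mu$, homogeneity would make the right side strictly smaller than $(w/\mu)\,G(\alpha,\min\{\beta,\mu\})\le w\ell(0)$, a contradiction. Thus $w\le\mu$, and the displayed inequality gives $w\le w^*$.

For the lower bound, note that $w^*\le\mu$ forces $\alpha\le\mu$, because $G(\alpha,\cdot)\ge\alpha\ell(0)$. Consequently $2\alpha\le w^*\le\min\{\mu,\nu\}$. Lemma B.8 with $w=w^*$ supplies a minimizing sequence with risk $\mu+w^*$. For $w\in[w^*,\min\{\mu,\nu\}]$, it supplies functions with risk $\mu+w$ and limiting excess at most $(w-w^*)\ell(0)$. This matches (3).

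Finally, suppose $w^*>\mu$. If $\mu<2\alpha$, part (ii) gives $\overline R\ge\mu+2\alpha>2\mu$. Otherwise $2\alpha\le\mu<w^*\le\nu$, and Lemma B.8 with $w=\mu$ gives $\overline R\ge2\mu$. ∎

### B.4 Proof of Theorem 3

We use the standard Rademacher bound (Mohri et al., 2018, Theorem 3.3). For a class of $[0,1]$-valued functions, with probability at least $1-\delta/2$, every expectation exceeds its empirical mean by at most $2\mathfrak R_n+\sqrt{\log(2/\delta)/(2n)}$.

Apply this to the adversarial 0/1 losses and to their complements on the uncorrupted sample. Replacing $\gamma n$ samples changes each empirical risk by at most $\gamma$. Hence, with probability at least $1-\delta$,

$$\sup_{f\in\mathcal H}|R_{\mathcal S}(f)-R(f)|\le\zeta,\qquad|r_{\mathcal S}-r|\le\zeta,$$

where $R_{\mathcal S}$ is the adversarial 0/1 risk on $\mathcal S$ and $r_{\mathcal S}=\inf_{\mathcal H}R_{\mathcal S}$.

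(i) The assumption on $A$ implies $r+\zeta<\kappa$. Lemma B.2, applied to $\mathcal S$, gives $L_{\mathcal S}(f)\le A$. Also $L_{\mathcal S}(f)\ge\ell(0)(\min\{R_{\mathcal S}(f),\kappa\}-\mu)$. Since $A<\nu\ell(0)$, we obtain $R_{\mathcal S}(f)\le\mu+A/\ell(0)$. Adding $\zeta$ proves the claim.

(ii) We have $\mu\le r_{\mathcal S}\le(\mu+\kappa)/2$. Lemma B.2 and (5) give

$$g\big(\min\{R_{\mathcal S}(f),\kappa\}-r_{\mathcal S}\big)\le\Delta.$$

Since $\kappa-r_{\mathcal S}\ge\nu/2>\Delta/g$, it follows that $R_{\mathcal S}(f)\le r_{\mathcal S}+\Delta/g$. Therefore $R(f)\le r+2\zeta+\Delta/g$. ∎
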